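# On Control Systems for Which the Convergence of a Polynomial Infinite-Horizon Cost Implies the Existence of an Optimal Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** General existence theorems for infinite-horizon problems assume a bound on the tail of the cost that is uniform in the control. We determine the bilinear systems for which this assumption is superfluous. Consider $\dot x=(A+\sum u_iB_i)x$ with an arbitrary initial state, time-dependent compact convex control sets, and a running cost polynomial in $x$ and convex in $u$. Every such problem whose cost is finite for each control has an optimal solution if and only if all matrices in the Lie algebra generated by the $\operatorname{ad}_A^kB_i$ have purely imaginary spectrum. The answer is the same for the Lebesgue and the improper Lebesgue integral. Sufficiency extends to a class of nonlinear time-varying cascades, called distal. For these systems we also identify the value of the problem with a lower limit of integrals, provided the cost is polynomial and its partial integrals are bounded for each control. For linear systems, the existence theorem also holds for convex costs that are not polynomial.

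**Keywords** Infinite-horizon optimal control · Existence of an optimal solution · Improper integral · Distal group · Idempotent ultrafilter

## 1 Introduction

The cost of an infinite-horizon control problem may be read as a Lebesgue integral or as a limit of integrals. Bogusz [1] introduced a notion of optimality for each reading, classical and almost strong optimality, and proved an existence theorem for each. The two readings are also compared in [2].

Besides convexity and local compactness, the general existence theorems need a hypothesis at infinity. In [1] it is a minorant $\lambda(t)$ of the running cost, with a convergent integral, that is common to all competing pairs. Balder [3] requires strong uniform integrability of the negative parts. Dmitruk and Kuz'kina [4], and Besov [5] in a more general setting, require that the integrals over remote intervals be bounded below by a quantity that tends to zero uniformly in the control. Results in other settings are given in [6, 7].

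The weakest natural substitute is that the cost functional be well defined and finite for each control. Gale's cake eating problem [8] shows that this is not always enough. We ask for which systems it is enough. Our control sets are compact, and our running costs are polynomial in the state, with coefficients that may grow or oscillate arbitrarily as $t\to\infty$. There are three results.

* For *distal* systems, convergence of the cost for each control implies uniform convergence, and hence existence under the usual convexity condition (Theorems 5.3, 6.1 and 6.2). Thus the tail condition of [4, 5] holds automatically. The class contains all linear time-varying systems, triangular polynomial systems, the kinematics of a rigid body, and finite-dimensional Schrödinger equations.
* For a homogeneous time-invariant bilinear system, with the initial state and the time-dependent control sets left arbitrary, distality is also necessary, and it amounts to a condition on a Lie algebra (Theorem 7.1). Every other such system contains a cake eating problem.
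* The closing section of [1] proposes the study of lower and upper limits of integrals. Suppose that the system is distal and that the partial integrals are bounded for each control. Then the value for the lower limit is the lower limit of the finite-horizon values (Theorem 5.2). In this situation the tail condition may fail, and the value need not be attained.

The positive results follow from the identity $\limsup_k\sup_u=\sup_u\limsup_k$ for polynomial functions of the state (Theorem 5.1). For functionals linear in the control, statements of this type go back to Schur [9] and Agnew [10]. A uniform boundedness principle for polynomials is due to Mazur and Orlicz [11]. Sontag and Wang [12] pass from pointwise to uniform attractivity for autonomous systems. In our setting the data depend on time, and the cost need not be polynomial in the control.

We combine the gliding hump method with the link between distality and recurrence along finite products. That link is known for compact phase spaces [13, Chap. 9], and we handle it with idempotent ultrafilters, as in the Galvin–Glazer proof of Hindman's theorem [14]. The difficulty here is that both the group and the test functionals are unbounded. The converse uses the minimal rank method for matrix semigroups (see [15]) and a theorem of Protasov and Voynov [16].

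Section 2 states the problem, and Sect. 3 introduces distal systems. Section 4 proves a recurrence theorem, from which Sect. 5 derives the interchange identity. Section 6 contains the existence theorems, and Sect. 7 the characterization of bilinear systems.

## 2 Motivation

We study the system

$$\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=x_0\in\mathbb R^n,\qquad u(t)\in U(t)\quad\text{for a.e. }t\ge 0,\tag{P}$$

under the following standing assumption.

**(I1)** The multifunction $U:[0,\infty[\ \rightrightarrows\mathbb R^m$ is measurable, has nonempty compact values, and is bounded on bounded intervals.

A *control* is any measurable selection $u$ of $U$, and $x_u$ is its trajectory. For a running cost $F$ put

$$J_T(u)=\int_0^TF(t,x_u(t),u(t))\,dt,\qquad J_{\lim}(u)=\lim_{T\to\infty}J_T(u).$$

Let $J_\int(u)$ be the Lebesgue integral of the same function over $[0,\infty[$. As in [1], a function is *summable* iff its absolute value has a finite integral. A pair is *classical optimal* iff $J_\int$ is finite on it and is minimal among the pairs for which $J_\int$ exists. *Almost strong optimality* is defined in the same way with $J_{\lim}$. We say that an integral *converges* iff the limit of its partial integrals exists and is finite.

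*Example 2.1* Let $\dot x=-ux$, $x_0=1$, $U=[0,1]$ and $F=-(1-e^{-t})ux$. Since $\int_0^\infty ux\,dt\le1$, the cost is summable and greater than $-1$ for each control. The indicator functions of $[k,\infty[$ give costs tending to $-1$. Hence no pair is optimal in either sense.

In this version of Gale's problem, a gain is available arbitrarily late, but taking it uses up the state. If it could be taken infinitely often, then the cost would diverge for some control. We shall show that, in a distal system, a late gain can always be repeated with an arbitrarily small loss.

## 3 Distal Systems

A group of invertible real matrices is called *distal* iff all eigenvalues of all its elements have modulus one. A family of matrices is *irreducible* iff it has no common invariant subspace other than zero and the whole space. We use the following result of [16].

**Theorem 3.1** *If every element of an irreducible semigroup of invertible real matrices has spectral radius one, then in a suitable basis all its elements are orthogonal.*

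Applying this to the quotients of a composition series, one recovers a theorem of Conze and Guivarc'h [17]: in a suitable basis, a distal group consists of block upper triangular matrices with orthogonal diagonal blocks.

A *polynomial integrand* is a finite sum $\sum_\nu c_\nu(t,u)x^\nu$ in which each $c_\nu$ is a Carathéodory function and $\max_{u\in U(t)}|c_\nu(t,u)|$ is locally summable. Assume that:

**(I2)** The state splits into blocks $x=(x_1,\dots,x_p)$, the components of $f$ are polynomial integrands, and (P) has the form
$$\dot x_j=A_j(t,u)x_j+h_j(t,x_1,\dots,x_{j-1},u),\qquad j=1,\dots,p.$$

By Gronwall's lemma and induction on $j$, the trajectories exist on $[0,\infty[$ and are bounded on bounded intervals, uniformly in the control. Let $\Phi_{j,u}(t)$ be the fundamental matrix of $A_j(t,u(t))$ that equals the identity at $t=0$.

**(I3)** For each $j$, the matrices $\Phi_{j,u}(t)^{-1}\Phi_{j,v}(t)$, where $t\ge0$ and $u,v$ are controls, generate a distal group.

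A system satisfying (I1)–(I3) is called *distal*.

*Remark 3.1* Condition (I3) holds for a block if $A_j$ does not depend on $u$, however unstable it may be. It also holds if $A_j$ is skew-symmetric. The examples named in Sect. 1 consist of blocks of these two kinds.

**Lemma 3.1** *Let (P) be distal and let $d\in\mathbb N$. There is a finite vector $z$ of monomials in $x$, containing all those of degree at most $d$, that satisfies a distal system of the form $\dot z=\mathcal A(t,u)z$ with one block.*

*Proof* Let $D$ bound the degrees of the $h_j$. Give the coordinates of $x_j$ the weight $(D+1)^{j-1}$, and let $z$ list the monomials of weight at most $d(D+1)^{p-1}$. When a monomial is differentiated along (P), the terms coming from the $A_j$ preserve its degree $k_j$ in each block. The terms coming from the $h_j$ strictly lower its weight.

Thus $z$ satisfies a block triangular linear equation. The diagonal blocks of its fundamental matrix are the matrices $\bigotimes_j\operatorname{Sym}^{k_j}\Phi_{j,u}(t)$. Symmetric powers and tensor products preserve matrix products, and their eigenvalues are products of eigenvalues of the factors. Hence (I3) is inherited. □

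For a time-invariant bilinear system

$$\dot x=\Big(A+\sum_{i=1}^mu_iB_i\Big)x,\tag{1}$$

let $\mathfrak g_0$ be the real Lie algebra generated by the matrices $\operatorname{ad}_A^kB_i$, where $k\ge0$, $1\le i\le m$ and $\operatorname{ad}_AB=AB-BA$.

**Theorem 3.2** *The following conditions are equivalent:*

(a) *all eigenvalues of all elements of $\mathfrak g_0$ have real part zero;*

(b) *in some basis, $A,B_1,\dots,B_m$ are block upper triangular, the diagonal blocks of the $B_i$ are skew-symmetric, and each diagonal block of $A$ is a real multiple of the identity plus a skew-symmetric matrix.*

*If they hold, then (1) is distal for every $U$ satisfying (I1).*

*Proof* Under (b), the elements of $\mathfrak g_0$ have skew-symmetric diagonal blocks, and the matrices $\Phi_u(t)^{-1}\Phi_v(t)$ have orthogonal ones. This gives (a) and the last assertion.

Assume (a). By passing to the quotients of a composition series, we may suppose that $\mathfrak g=\mathbb RA+\mathfrak g_0$ acts irreducibly. We use standard facts from [18]. The algebra $\mathfrak g$ is the sum of its center and the semisimple algebra $\mathfrak s=[\mathfrak g,\mathfrak g]\subset\mathfrak g_0$. If $\mathfrak s$ were noncompact, it would contain a copy of $\mathfrak{sl}_2(\mathbb R)$, and hence a matrix with a nonzero real eigenvalue. So $\mathfrak s$ generates a compact group.

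By Schur's lemma, the center and the identity generate a field isomorphic to $\mathbb R$ or $\mathbb C$. Choose an inner product invariant under this compact group and under the elements of modulus one of the field. Then each element of $\mathfrak g$ is $\sigma I$ plus a skew-symmetric matrix, for some real $\sigma$. For the $B_i$, condition (a) forces $\sigma=0$. □

## 4 A Recurrence Theorem

Let $\gamma_1,\gamma_2,\dots$ belong to a distal group acting on $\mathbb R^N$. For $\alpha=\{j_1<\dots<j_k\}\subset\mathbb N$ put $\gamma_\alpha=\gamma_{j_k}\cdots\gamma_{j_1}$, and let $\gamma_\emptyset$ be the identity.

We fix an ultrafilter on the family of finite nonempty subsets of $\mathbb N$ with two properties. It contains $\{\alpha:\min\alpha>k\}$ for every $k$, and

$$\lim_\alpha h(\alpha)=\lim_\alpha\lim_\beta h(\alpha\cup\beta)\tag{2}$$

for every map $h$ into a compact Hausdorff space. Such an ultrafilter exists: those with the first property form a compact right topological semigroup, which contains an idempotent [14, Chaps. 2, 4 and 5]. Limits in $\alpha$ or $\beta$, and the words "almost all", refer to this ultrafilter.

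For a seminorm $q$ with values in $[0,\infty]$, put

$$q^+(z)=\lim_\alpha q(\gamma_\alpha z).$$

This is again such a seminorm. For fixed $\alpha$ we have $\gamma_{\alpha\cup\beta}=\gamma_\beta\gamma_\alpha$ for almost all $\beta$. Hence (2) gives $q^{++}=q^+$.

**Lemma 4.1** *Let $W=\{z:q^+(z)<\infty\}$. Then $q$ is finite on $W$, $\gamma_\alpha W=W$ for almost all $\alpha$, and*
$$\lim_\alpha q(\gamma_\alpha z-z)=0\qquad\text{for }z\in W.$$

*Proof* *Step 1. Invariance.* If $z\in W$, then $q^+(z)$ and $q^{++}(z)$ are finite. Hence $q(\gamma_\alpha z)<\infty$ and $\gamma_\alpha z\in W$ for almost all $\alpha$. Applying this to a basis of $W$ gives $\gamma_\alpha W\subset W\cap\{q<\infty\}$ for almost all $\alpha$. Since $\gamma_\alpha$ is invertible, the first two assertions follow. From now on we work in $W$, with these $\alpha$ only.

*Step 2. The estimate $q\le Cq^+$.* The group generated by the $\gamma_\alpha|_W$ is distal. It is therefore triangular with respect to a flag $0=W_0\subset\dots\subset W_\nu=W$, with orthogonal diagonal blocks. Let $D_\alpha$ be the block diagonal part of $\gamma_\alpha|_W$. By (2), the orthogonal matrix $\lim_\alpha D_\alpha$ equals its own square, so it is the identity.

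Put $s_0=q$ and $s_{i+1}(z)=\lim_\alpha s_i(\gamma_\alpha z-z)$. The triangle inequality gives

$$s_{i+1}\le s_i+s_i^+,\qquad s_i\le s_{i+1}+s_i^+.\tag{3}$$

The first inequality yields $s_{i+1}^+\le2s_i^+$. By induction, all $s_i$ and $s_i^+$ are finite, and hence continuous, on $W$.

If $z\in W_{i+1}$, then $\gamma_\alpha z-z$ differs from $D_\alpha z-z$ by an element of $W_i$, and $D_\alpha z-z\to0$. So $s_{i+1}$ vanishes on $W_{i+1}$ whenever $s_i$ vanishes on $W_i$. Consequently $s_\nu=0$, and the second inequality in (3) gives

$$q\le s_0^++\dots+s_{\nu-1}^+\le(2^\nu-1)\,q^+.\tag{4}$$

*Step 3. Recurrence.* Let $Y=W/\ker q^+$, with the norm $q^+$, and write $[z]$ for the class of $z$. Since $\lim_\alpha q^+(\gamma_\alpha z)=q^+(z)$, the limit of $[\gamma_\alpha z]$ exists in $Y$ and has norm $q^+(z)$. Thus $E[z]=\lim_\alpha[\gamma_\alpha z]$ defines a linear isometry of $Y$. By (2),

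$$E[z]=\lim_\alpha\lim_\beta[\gamma_\beta\gamma_\alpha z]=\lim_\alpha E[\gamma_\alpha z]=E^2[z].$$

So $E$ is the identity, which means that $q^+(\gamma_\alpha z-z)\to0$. It remains to apply (4). □

**Theorem 4.1** *Let $z_0\in\mathbb R^N$, and let $\lambda_1,\lambda_2,\dots$ be linear functionals. For an infinite set $I\subset\mathbb N$ and $j\in I$, put*
$$a_j(I)=\lambda_j\big(\gamma_{I\cap[1,j[}\,z_0\big).$$
*Suppose that $\{a_j(I)\}_{j\in I}$ is bounded for each infinite $I$. Then*

(i) *$|\lambda_j(z_0)|$ does not tend to infinity;*

(ii) *for each real $c<\liminf_j\lambda_j(z_0)$, there is an $I$ such that $a_j(I)>c$ for infinitely many $j\in I$.*

*Proof* Put $\lambda_\alpha=\lambda_{\min\alpha}$, and apply Lemma 4.1 to $q(z)=\lim_\alpha|\lambda_\alpha(z)|$. We build sets $I$ by appending finite blocks, each lying to the right of the preceding ones.

Let $z\notin W$ and $K>0$. Since $q^+(z)=\infty$, there is an arbitrarily remote block $\alpha$ with $\gamma_\alpha W=W$ and $q(\gamma_\alpha z)>K$. There is then a later block $\beta$ with $\gamma_\beta W=W$ and $|\lambda_\beta(\gamma_\alpha z)|>K$. The point $\gamma_\beta\gamma_\alpha z$ is again outside $W$. If $z_0\notin W$, repeating this with $K=1,2,\dots$ produces an $I$ with unbounded $a_j(I)$. Hence $z_0\in W$, so $q(z_0)<\infty$, which proves (i).

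The formula $\lambda(z)=\lim_\alpha\lambda_\alpha(z)$ defines a linear functional on $W$ with $|\lambda|=q$. For $c$ as in (ii) we have $\lambda(z_0)>c$. If $z\in W$ and $\lambda(z)>c$, then by Lemma 4.1 almost all $\alpha$ satisfy

$$\lambda_\alpha(z)>c,\qquad\gamma_\alpha z\in W,\qquad\lambda(\gamma_\alpha z)>c.$$

Starting from $z_0$, we can therefore append such blocks indefinitely. For their union $I$, we have $a_j(I)>c$ whenever $j$ is the first element of a block. □

## 5 Interchange Theorems

**Theorem 5.1** *Let (P) be distal, let $t_k\to\infty$, and let $p_k$ be polynomials on $\mathbb R^n$ of bounded degree. Put $y_k(u)=p_k(x_u(t_k))$. If $\{y_k(u)\}_k$ is bounded for each control $u$, then $\sup_k\sup_u|y_k(u)|<\infty$ and*

$$\limsup_{k\to\infty}\ \sup_u\,y_k(u)=\sup_u\ \limsup_{k\to\infty}\,y_k(u).\tag{5}$$

*Proof* By Lemma 3.1, we may write $y_k(u)=\ell_k(z_u(t_k))$. Here $\ell_k$ is linear, $z_u(t)=\Phi_u(t,0)z_0$, and $\Phi_u(t,s)$ is the transition matrix of a distal system. The set $R(S)$ of all points $z_u(S)$ is bounded for each $S$.

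*Step 1. Switching between controls.* Suppose we are given a control $u^*$, integers $S_1<S_2<\cdots$, indices $k_1<k_2<\cdots$ with $S_j<t_{k_j}\le S_{j+1}$, and controls $v_j$. For $I\subset\mathbb N$, let $u_I$ equal $v_j$ on $[S_j,S_{j+1}[$ when $j\in I$, and $u^*$ elsewhere. Put

$$\gamma_j=\Phi_{u^*}(S_{j+1},0)^{-1}\Phi_{u_{\{j\}}}(S_{j+1},0),\qquad
\lambda_j=\ell_{k_j}\,\Phi_{v_j}(t_{k_j},S_j)\,\Phi_{u^*}(S_j,0).$$

By (I3), the $\gamma_j$ lie in a distal group. Induction on $j$ gives $z_{u_I}(S_j)=\Phi_{u^*}(S_j,0)\gamma_{I\cap[1,j[}z_0$. Hence $a_j(I)=y_{k_j}(u_I)$ for $j\in I$, and the hypothesis of Theorem 4.1 holds.

*Step 2. Uniform boundedness.* For an integer $S\ge0$ and $z\in R(S)$, put

$$H(S,z)=\limsup_k\ \sup_u\ \ell_k\big(\Phi_u(t_k,S)z\big).$$

Define $\bar H(S,z)$ in the same way, with $|\ell_k|$ in place of $\ell_k$. Let $R'\subset R(S+1)$ be the set reached at time $S+1$ from the point $z$ at time $S$.

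The set $R'$ is bounded and contains a basis of its span. Its points are thus combinations of finitely many of them, with bounded coefficients. Consequently, $\bar H(S,z)=\infty$ implies $\bar H(S+1,z')=\infty$ for some $z'\in R'$.

If $\bar H(0,z_0)=\infty$, concatenation gives a control $u^*$ with $\bar H(S,z_{u^*}(S))=\infty$ for all integers $S\ge0$. We can then choose the data of Step 1 successively so that $|\lambda_j(z_0)|>j$. This contradicts Theorem 4.1(i). So $\bar H(0,z_0)<\infty$. As each single $y_k$ is bounded in $u$, the first assertion follows.

*Step 3. The identity.* The inequality $\ge$ in (5) is obvious. For the reverse one, fix $c<c'<H(0,z_0)$.

By Step 2, the functionals $\ell_k\Phi_u(t_k,S+1)$ with $t_k\ge S+1$ are uniformly bounded on $R(S+1)$. They therefore have a common Lipschitz constant on its span. Choose a sufficiently fine finite net in $R'$, and note that the upper limit commutes with finite maxima. It follows that $H(S,z)>c'$ implies $H(S+1,z')>c'$ for some $z'\in R'$.

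Thus some control $u^*$ satisfies $H(S,z_{u^*}(S))>c'$ for all integers $S\ge0$. Choose the data of Step 1 so that $\lambda_j(z_0)>c'$. Theorem 4.1(ii) gives an $I$ with $\limsup_ky_k(u_I)\ge c$. This proves (5). □

### 5.1 Case of a Lower Limit of Integrals

**Theorem 5.2** *Let (P) be distal and let $F$ be a polynomial integrand. If $\sup_T|J_T(u)|<\infty$ for each control $u$, then $\sup_T\sup_u|J_T(u)|<\infty$ and*

$$\inf_u\ \liminf_{T\to\infty}J_T(u)=\liminf_{T\to\infty}\ \inf_uJ_T(u).\tag{6}$$

*Proof* Adding the block $\dot x_{p+1}=F$, $x_{p+1}(0)=0$, leaves the system distal. So Theorem 5.1 applies to $y_k=-J_{T_k}$ for every sequence $T_k\to\infty$. Together with the uniform bounds on bounded intervals, this gives the first assertion.

Choose $T_k$ along which the lower limit on the right of (6) is realized. By (5), that side equals $\inf_u\liminf_kJ_{T_k}(u)$, which is at least the left side. The reverse inequality is obvious. □

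*Example 5.1* Let $\dot x=-x+u$, $x_0=0$, $U=[-1,1]$ and $F=-x+u+e^{-t}u^2$. Then $J_T=x(T)+\int_0^Te^{-t}u^2dt$. Theorem 5.2 applies, although the tail condition of [4, 5] fails. Both sides of (6) equal $-1$, and the infimum on the left is not attained.

*Example 5.2* Distality cannot be omitted. Take $U=[0,1]$, $x_0=(1,0)$ and
$$\dot x_1=-ux_1,\qquad\dot x_2=ux_1-x_2,\qquad F=x_2-ux_1.$$
Since $ux_1$ is summable, $J_T=-x_2(T)\to0$ for each control. However, for $T\ge1$ the indicator function of $[T-1,T]$ gives $J_T=-1/e$.

### 5.2 Case of an Improper Lebesgue Integral

**Theorem 5.3** *Let (P) be distal and let $P$ be a polynomial integrand. If the integral of $P(t,x_u(t),u(t))$ converges for each control $u$, then*

$$\omega(T):=\sup_u\ \sup_{T'\ge T}\Big|\int_T^{T'}P(t,x_u(t),u(t))\,dt\Big|\longrightarrow0\qquad\text{as }T\to\infty.$$

*Proof* Otherwise there are $\varepsilon>0$ and times $T_1<T_1'<T_2<T_2'<\cdots$, tending to infinity, such that $b_k(u)=\int_{T_k}^{T_k'}P\,dt$ satisfies $\sup_u|b_k(u)|\ge\varepsilon$. By hypothesis, $b_k(u)\to0$ for each $u$.

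Add the block $\dot x_{p+1}=w(t)P$, $x_{p+1}(0)=0$, where $w$ equals a constant $w_k>0$ on $[T_k,T_k']$ and vanishes elsewhere. The system remains distal. Choose the $w_k$ successively so that $\sup_u|x_{p+1}(T_k)|\le w_k/k$. Then $x_{p+1}(T_k')/w_k$ differs from $b_k(u)$ by at most $1/k$.

For $y_k=(x_{p+1}(T_k')/w_k)^2$, the right side of (5) is zero, while the left side is at least $\varepsilon^2$. This is a contradiction. □

## 6 Existence of an Optimal Pair

In this section we allow a state constraint $x(t)\in X(t)$ for $t\ge0$, with closed sets $X(t)$. A control is *feasible* iff its trajectory satisfies this constraint, and optimality is understood among feasible controls. Let $V_T$ be the infimum of $J_T$ over the controls that satisfy the constraint on $[0,T]$. Assume that:

**(I4)** $F$ is a Carathéodory function, and the following sets are convex:
$$Q(t,x)=\{(\eta,\xi):\eta\ge F(t,x,u),\ \xi=f(t,x,u)\text{ for some }u\in U(t)\}.$$

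**(I5)** There is a polynomial integrand $P$, with $P\le F$ for $u\in U(t)$, whose integral converges for every control, feasible or not.

Since $F-P\ge0$, the limit $J_{\lim}(u)$ then exists in $]-\infty,\infty]$ for every control. If $F$ is itself a polynomial integrand, one may take $P=F$. In that case (I5) says only that the cost converges for each control.

### 6.1 Existence of an Almost Strongly Optimal Solution

**Theorem 6.1** *Assume (I1)–(I5), and let $J_{\lim}$ be finite for some feasible control. Then there is an almost strongly optimal pair $(x^*,u^*)$, and $V_T\to J_{\lim}(u^*)$ as $T\to\infty$.*

*Proof* The numbers $V_T$ are finite. Choose $T_k\to\infty$ with $V_{T_k}\to\liminf_TV_T$. Choose controls $u_k$ that satisfy the constraint on $[0,T_k]$ and have $J_{T_k}(u_k)\le V_{T_k}+1/k$.

The derivatives $\dot x_{u_k}$ have a common locally summable bound. So a subsequence of the trajectories converges locally uniformly to some $x^*$, with derivatives converging weakly in $L^1$ on bounded intervals. Clearly $x^*(t)\in X(t)$.

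By (I4) and the finite-horizon lower closure theorem [19, Theorem 10.7.i], there is a control $u^*$ with trajectory $x^*$ and

$$J_T(u^*)\le\liminf_kJ_T(u_k)\qquad\text{for every }T.$$

One control serves all $T$: take for $u^*(t)$ a measurable minimizer [20] of $F(t,x^*(t),\cdot)$ on $\{u\in U(t):f(t,x^*(t),u)=\dot x^*(t)\}$.

Since $F\ge P$, we have $J_T(u_k)\le J_{T_k}(u_k)+\omega(T)$ for $T\le T_k$. Let $k\to\infty$ and then $T\to\infty$. By Theorem 5.3,

$$J_{\lim}(u^*)\le\liminf_TV_T\le\limsup_TV_T\le J_{\lim}(u)$$

for every feasible $u$, including $u^*$. Both assertions follow. □

### 6.2 Existence of a Classical Optimal Solution

**Theorem 6.2** *Under the hypotheses of Theorem 6.1, suppose that $P(\cdot,x_u(\cdot),u(\cdot))$ is summable for every control. Then there is a classical optimal pair.*

*Proof* The negative part of $F$ is summable along each pair. Hence $J_\int$ exists and equals $J_{\lim}$ for every control, and Theorem 6.1 applies. □

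*Example 6.1* Let $i\dot\psi=(H_0(t)+\sum u_jH_j(t))\psi$ in $\mathbb C^n$, with $u$ in a compact convex set. Let
$$F=\Big\langle\psi,\Big(C_0(t)+\sum u_jC_j(t)\Big)\psi\Big\rangle,$$
where all $H_j$ and $C_j$ are Hermitian and locally summable. If the cost converges for each control, then it attains its minimum. No bound on the growth of these matrices is needed.

### 6.3 Linear Systems with a Convex Cost

**Theorem 6.3** *Let $f=A(t)x+B(t)u+b(t)$ have locally summable coefficients, and let $U$ satisfy (I1) and have convex values. Let $F$ be a Carathéodory function, convex in $(x,u)$, such that $\sup_{|x|+|u|\le R}|F(t,x,u)|$ is locally summable for each $R$. Suppose that a feasible control exists.*

*If the cost converges for every control, then there is an almost strongly optimal pair. If $F$ is summable along every pair $(x_u,u)$, then there is a classical optimal pair.*

*Proof* Conditions (I1)–(I4) hold, so it suffices to construct $P$. Let $\bar u(t)$ be the centroid of $U(t)$ in its affine hull. It is measurable. By Minkowski's inequality for the centroid, $u'=\bar u-(u-\bar u)/m$ is a control whenever $u$ is. Write $\zeta=(x_u,u)$, and define $\bar\zeta$ and $\zeta'$ likewise. By linearity, $\zeta+m\zeta'=(m+1)\bar\zeta$.

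Choose a measurable subgradient of $F(t,\cdot)$ at $\bar\zeta(t)$ [20]. It is locally summable by the assumption on $F$. Let $P(t,\cdot)\le F(t,\cdot)$ be the corresponding affine support function, and put $N=F-P\ge0$. Then

$$N(t,\zeta)+mN(t,\zeta')=F(t,\zeta)+mF(t,\zeta')-(m+1)F(t,\bar\zeta).$$

The integral of the right side converges, so $N(\cdot,\zeta(\cdot))$ is summable. Therefore $P=F-N$ inherits convergence, or summability, from $F$. Theorems 6.1 and 6.2 complete the proof. □

*Example 6.2* Let $\dot x=u$, $x_0=0$, $U=[0,1]$ and $F_0=-(1-e^{-t})u$. Each of the following problems has the unattained infimum $-1$.

* The cost $e^{-x}F_0$ shows that "polynomial" cannot be replaced by "analytic".
* The cost $F_0$ with the constraint $x\le1$ shows that convergence for the feasible controls alone is not enough.
* The convex cost $F_0+\max\{x-1,0\}$ shows that the limit $+\infty$ cannot be allowed in Theorem 6.3.

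## 7 A Characterization of Bilinear Systems

Fix the matrices in (1). By a *problem* for (1) we mean an initial state $x_0\in\mathbb R^n$, a convex-valued $U$ satisfying (I1), and a polynomial integrand $F$ that is convex in $u$. There is no state constraint.

**Theorem 7.1** *Conditions (a) and (b) of Theorem 3.2 are equivalent to each of the following:*

(c) *in every problem whose cost converges for each control, the convergence is uniform in the control;*

(d) *every problem whose cost converges for each control has an almost strongly optimal pair;*

(e) *every problem whose running cost is summable for each control has a classical optimal pair.*

*If these conditions fail, then (e) fails for a problem in which $U$ is periodic, its values are segments or points, and $F$ is quadratic in $x$ and affine in $u$.*

*Proof* Theorems 3.2 and 5.3 give (b)⇒(c). The proof of Theorem 6.1 uses (I3) only through uniform convergence, so (c)⇒(d). The implication (d)⇒(e) is immediate.

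Suppose that (b) fails. Then some quotient $Y_2/Y_1$ in a composition series for $A,B_1,\dots,B_m$ has the following property:

$(*)$ there is no inner product and no $\sigma\in\mathbb R$ for which $A-\sigma I$ and all the $B_i$ are skew-symmetric.

A counterexample on $Y_2/Y_1$ lifts to $\mathbb R^n$: take the initial state in $Y_2$, and compose $F$ with a linear extension of the quotient map. So we may assume that the matrices are irreducible on $\mathbb R^n$ and satisfy $(*)$. We may also replace $A$ by $A-\sigma I$ at any stage. This preserves $(*)$ and multiplies the trajectories by $e^{-\sigma t}$, a factor that can be absorbed in $F$.

*Step 1. Minimal rank.* Let $\Gamma_t$ be the set of transition matrices over $[0,t]$ for piecewise constant controls with values in $\mathbb R^m$. Then $\Gamma=\bigcup_{t\ge0}\Gamma_t$ is an irreducible semigroup. Let $\mathcal C$ be the closure of $\{cg:c\ge0,\ g\in\Gamma\}$. It is a semigroup and contains the transition matrices of all bounded measurable controls. Let $r$ be the least rank of a nonzero element of $\mathcal C$, and let $\Lambda^r$ denote the exterior power. By compactness of the unit sphere of $\mathcal C$,

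$$\|g\|^r\le C\,\|\Lambda^rg\|\qquad\text{for }g\in\mathcal C.\tag{7}$$

Call a matrix *proximal* iff it has an algebraically simple nonzero eigenvalue whose modulus exceeds that of all the others. This is an open condition.

Take $\pi_0\in\mathcal C$ of rank $r$. By irreducibility, $\pi_0g\pi_0\ne0$ for some $g\in\Gamma$, and this product must have rank $r$. So $\pi_0g$ has exactly $r$ nonzero eigenvalues, and $\Lambda^r(\pi_0g)$ is proximal. By approximation, $\Lambda^rM$ is proximal for some $M\in\Gamma_\tau$ with $\tau>0$.

After squaring $M$ and shifting $A$, the dominant eigenvalue of $\Lambda^rM$ equals one. We then call $M$ *normalized*. In this case $\Lambda^rM^k\to v\otimes\varphi$, where $v$ and $\varphi$ are right and left eigenvectors with $\varphi(v)=1$. By (7), the powers of $M$ are bounded. Its $r$ largest eigenvalues have a product of modulus one. Hence they all have modulus one and are semisimple, while the others have smaller modulus. Therefore

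$$M^{k_i}\to\pi\quad\text{for some }k_i\to\infty,\tag{8}$$

where $\pi\in\mathcal C$ is a projection of rank $r$ and $\Lambda^r\pi=v\otimes\varphi$.

*Step 2. The control affects the growth.* Put $\chi(g)=\varphi((\Lambda^rg)v)$. We claim that $\chi$ is nonconstant on some $\Gamma_{t_0}$.

Suppose instead that $\chi$ equals a constant $c(t)$ on each $\Gamma_t$. The function $c(t)=\chi(e^{tA})$ is continuous and $c(0)=1$. It has period $\tau$, because $\chi(gM)=\chi(g)$. So $\chi$ is bounded on $\Gamma$.

Since $\Lambda^r(\pi g\pi)=\chi(g)\,v\otimes\varphi$, inequality (7) shows that $\pi\Gamma\pi$ is bounded. In particular, $\pi g_1\Gamma g_2\pi$ is bounded for all $g_1,g_2\in\Gamma$. By irreducibility, the columns of the matrices $g_2\pi$ span $\mathbb R^n$, and the rows of the matrices $\pi g_1$ span its dual. Hence $\Gamma$ is bounded.

For $g\in\Gamma_t$, choose $t'\in[0,\tau]$ with $t+t'\in\tau\mathbb N$. Then $\chi(e^{t'A}g)=1$, so the norms on $\Gamma$ are also bounded away from zero. Applying both bounds to powers, we see that every element of $\Gamma$ has spectral radius one. By Theorem 3.1, all the matrices $A+\sum u_iB_i$ are skew-symmetric in one basis. This contradicts $(*)$ and proves the claim.

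*Step 3. A periodic reference control.* Take two piecewise constant controls on $[0,t_0]$ with different values of $\chi$. On the segment joining them there is a control $\bar u$, with transition matrix $g$, at which both $\chi$ and its derivative along the segment are nonzero. Put

$$\Psi(t)=\Lambda^r\Phi_{\bar u}(t),\qquad\varphi_0=\varphi\Psi(t_0)/\chi(g),\qquad K_i(t)=\Psi(t)^{-1}\hat B_i\Psi(t),$$

where $\hat B_i$ is the derivative of $\Lambda^re^{\theta B_i}$ at $\theta=0$. The derivative of $\chi$ in the direction of a control variation $w$ equals

$$\chi(g)\sum_i\int_0^{t_0}w_i(t)\,\varphi_0(K_i(t)v)\,dt.$$

So one of the continuous functions $\varphi_0(K_i(t)v)$ is not identically zero. There are thus a sign, an interval $\Delta\subset[0,t_0]$ of positive length and $\kappa>0$ such that $K=\pm K_i$ satisfies $\varphi_0(K(t)v)\le-2\kappa$ on $\Delta$. Let $\mathbf e\in\mathbb R^m$ be the $i$th coordinate vector with the same sign.

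Continue $\bar u$ by $k$ copies of the control that generates $M$, and then periodically. As $k\to\infty$, we have $\Lambda^r(M^kg)\to\chi(g)\,v\otimes\varphi_0$. For a fixed large $k$, the matrix $\Lambda^r(M^kg)$ is therefore proximal, with dominant eigenvectors $v_*$ and $\varphi_*$ that satisfy $\varphi_*(v_*)=1$ and

$$\varphi_*(K(t)v_*)\le-\kappa\qquad\text{for }t\in\Delta.\tag{9}$$

Normalize $M^kg$ as in Step 1. This changes neither $K$ nor the eigenvectors. Denote the resulting period by $\tau_*$ and the monodromy matrix by $M_*$, and put $L=\Lambda^rM_*$.

*Step 4. An exhaustible resource.* For a small $\delta>0$, let $U(t)$ be the segment $\bar u(t)+[0,\delta]\mathbf e$ on the intervals $\Delta+j\tau_*$, $j=0,1,\dots$, and the point $\bar u(t)$ elsewhere. The controls are $u=\bar u+\delta s\,\mathbf e$, where $0\le s(t)\le1$ and $s$ vanishes off these intervals. We claim that

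$$\|\Phi_u(t)\|^2\le C\exp\Big(-c\int_0^ts(t')\,dt'\Big),\tag{10}$$

with $C,c>0$ independent of $u$ and $t$.

Put $\mu_j=\int_\Delta s(j\tau_*+t)\,dt$. The exterior power of the transition matrix over the $j$th period is

$$L\Big(I+\delta\int_\Delta s(j\tau_*+t)K(t)\,dt+O(\delta^2\mu_j)\Big).$$

Choose a norm on $\ker\varphi_*$ in which $L$ contracts by a factor $\vartheta<1$. For $0<\epsilon\le1$, consider the cone of vectors $av_*+\eta$ with $a>0$, $\eta\in\ker\varphi_*$ and $|\eta|\le\epsilon a$. By (9), the image $a'v_*+\eta'$ of such a vector satisfies

$$(1-C\delta)a\le a'\le\big(1-(\kappa-C\epsilon-C\delta)\delta\mu_j\big)a,\qquad|\eta'|\le(\vartheta\epsilon+C\delta)a,$$

where $C$ is independent of $\epsilon$, $\delta\le1$, $j$ and $s$. Fix first $\epsilon$ and then $\delta$ sufficiently small. Then the cone is invariant, and $a'\le a\,e^{-\kappa\delta\mu_j/2}$. The cone spans the whole space, so

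$$\|\Lambda^r\Phi_u(j\tau_*)\|\le Ce^{-\kappa\delta(\mu_0+\dots+\mu_{j-1})/2}.$$

Now (7) gives (10), since an incomplete period changes only the constant.

*Step 5. Nonexistence.* By (8), applied to $M_*$, there is an $x_0\ne0$ with $M_*^{k_i}x_0\to x_0$ for some $k_i\to\infty$. Take this initial state and

$$F(t,x,u)=-(1-e^{-t})\,\delta^{-1}\langle u-\bar u(t),\mathbf e\rangle\,|x|^2.$$

By (10), $\int_0^\infty s|x_u|^2dt\le C|x_0|^2/c$. Thus $F$ is summable for every control.

The control $\bar u$ has cost zero, while every other control has negative cost. Let $u$ be one of the latter, and let $u_i$ be obtained by delaying its function $s$ by $k_i\tau_*$. Then

$$x_{u_i}(k_i\tau_*+t)=\Phi_u(t)M_*^{k_i}x_0\to x_u(t).$$

By Fatou's lemma,

$$\liminf_i\big(-J_\int(u_i)\big)\ge\int_0^\infty s|x_u|^2dt>\int_0^\infty(1-e^{-t})\,s|x_u|^2dt=-J_\int(u).$$

Hence no control is optimal, and (e) fails. □

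## 8 Concluding Remarks

For a distal system with a polynomial cost, the uniform tail condition used in existence theory follows from the convergence of the cost for each control. Among the systems (1), this property is characterized by the spectrum of $\mathfrak g_0$. The characterization is the same for classical and for almost strong optimality.

The converse uses the freedom to choose the initial state and a time-dependent control set. We have not characterized the systems that have the property for one fixed constant set $U$. For the lower limit of integrals we have identified the value, and Example 5.1 shows that attainment needs a further hypothesis. The upper limit of nonconvergent integrals is not treated here.
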